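# Robust fitting of nonlinear models by reweighted least squares under symmetric errors: a threshold at Cauchy tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Robust estimators for nonlinear regression are usually computed by a sequence of weighted least squares fits. We determine when this can succeed for every model of diverging dimension, given an exact solver for the fits and black-box access to the model. Let the model have metric entropy $d$ and values in $[-B,B]$, and let the loss be truncated squared error. For symmetric errors with finite variance or a Cauchy-dominated density, a simple reweighting scheme attains the minimax rate $d/n$, up to logarithms of $n$ and $B$, from every starting point. For a bounded symmetric unimodal density $f$ and $B$ polynomial in $n$, risk $dn^{-1+o(1)}$ is attainable with polynomially many fits if and only if $f(u)\le |u|^{-2+o(1)}$. For Student errors with $\alpha<1$ degrees of freedom, the best rate is $\min\{1,B^{(1-\alpha)/2}d/n\}$ up to logarithms, when $B\le\sqrt d$ and $n\ge d$ is polynomial in $d$.

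**Keywords:** Modal regression; Nonlinear models; Reweighted least squares; Global convergence; Computational lower bounds; Variable selection

## 1. Introduction

Scattered wild observations have little effect on the mode of a distribution, and this makes the mode a natural basis for robust regression. Yao and Li (2014) estimated a linear conditional mode by maximising a kernel criterion. Yao, Lindsay and Li (2012) developed a local version, and Feng, Fan and Suykens (2020) studied general function classes. Lv, Zhu and Yu (2014) applied the method, with a penalty for variable selection, to the nonlinear model

$$y_i=g(x_i;\beta^*)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the dimension $p$ of $\beta^*$ diverges. They showed that some local maximiser has the oracle property when $p^3/n\to0$. For computation they adapted the modal expectation-maximisation (MEM) algorithm of Li, Ray and Lindsay (2007), whose M-step is a weighted nonlinear least squares problem.

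Their theory does not say that the algorithm finds this maximiser. Of course, nonlinear least squares may itself be hard. The question that concerns robustness is therefore the following. *If a model can be fitted by least squares, can it be fitted robustly?* The same question arises whenever a solver is placed inside a reweighting loop, as in Holland and Welsch (1977), or in Yang et al. (2020), who use globally optimal solvers.

Earlier guarantees are of three kinds. First, Baraud, Birgé and Sart (2017) and Li and Neykov (2026) gave risk bounds for very general models, without restricting computation. Second, Loh (2017), Mei, Bai and Montanari (2018) and Mukhoty et al. (2019) analysed algorithms for robust linear regression under conditions on the design. Computational barriers for linear models were obtained by Compton and Schramm (2026) and Diakonikolas et al. (2026). Third, Peng, Kümmerle and Vidal (2023) proved convergence of reweighting to stationary points in nonconvex problems. We know of no result that gives a near-optimal rate for reweighting in arbitrary nonlinear models, or that rules one out.

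The difficulty lies in the range $B$ of the regression function relative to the noise. This range typically grows with the dimension, and a robust estimator should be insensitive to it. We make two contributions.

First, suppose that the errors are symmetric, with finite variance or a Cauchy-dominated density. We show that MEM with a Cauchy kernel, a large enough constant bandwidth and a fresh batch of data at each step is nearly minimax from every starting point. The model needs only a bound on its range and on its entropy. Convexity, differentiability and conditions on the design are not required.

Second, we show that Cauchy tails are the limit for all algorithms that use the model as a black box. For bounded symmetric unimodal densities with polynomially heavier tails, every such algorithm with polynomially many fits loses a power of $n$ on some model. The global modal estimator loses nothing. We find the exact exponent of the loss for Student errors when $B$ is at most the square root of the entropy and $n$ is polynomial in the entropy. With 1% of arbitrary symmetric gross errors, no polynomial sample size is sufficient.

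Section 2 states the results, and Section 3 describes the algorithms. Section 4 gives examples, and Section 5 concludes. The conditions and proofs are in the Appendix.

## 2. Methodology and asymptotic properties

### 2.1. Modal estimation and least squares algorithms

The observations are independent copies of $(x,y)$. Write $\mathcal G=\{g(\cdot;\beta):\beta\in\Theta\}$ and $g^*=g(\cdot;\beta^*)$. Conditions (C1)-(C3) in the Appendix say that the functions in $\mathcal G$ are bounded by $B$, that $\mathcal G$ has metric entropy at most $d$ at radius $1/n$, and that $\varepsilon$ is symmetric given $x$. We use the loss

$$R(g)=\int\min\{1,(g(x)-g^*(x))^2\}\,dP(x). \tag{2.1}$$

Let $\phi$ be the standard normal density and $\phi_h(u)=h^{-1}\phi(u/h)$. The following standard bound is our benchmark.

**Proposition 1.** *Assume (C1)-(C3), with $\varepsilon$ independent of $x$. Suppose that $\varepsilon$ has a unimodal density $f$, or has law $0.99N(0,1)+0.01H$ with $H$ symmetric. Then a global maximiser $\hat g$ of $\sum_i\phi(y_i-g(x_i))$ over $\mathcal G$ satisfies $\mathrm ER(\hat g)\le Cd/n$. The constant depends only on $f$ in the first case and is absolute in the second. For $d\le n$, no estimator improves on the order $d/n$ for all models and designs.*

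A *least squares algorithm* receives the sample and the numbers $B$ and $d$. It accesses the model through two kinds of calls.

1. It submits any finite list of points $x'_l$, responses $t_l$ and weights $w_l\ge0$. It receives a minimiser $\beta$ of $\sum_lw_l\{t_l-g(x_l';\beta)\}^2$, together with the function $g(\cdot;\beta)$. The solver may break ties in any way.
2. It submits a parameter $\beta$ and receives the function $g(\cdot;\beta)$.

The calls may be adaptive and randomised, all other computation is free, and the output may be any function. The definition covers reweighting with any weights and bandwidth schedule, trimming, random subsampling and boosting. Oracle models of this type are used in learning theory; see Hazan and Koren (2016).

**Remark 1.** MEM with the Gaussian kernel can fail even when its M-step is exact. Take $\varepsilon$ independent of $x$ and $\mathcal G=\{g^*,g^*+\Delta\}$, and start at $g^*+\Delta$. Put $W(\Delta)=\mathrm E\phi_h(\varepsilon-\Delta)$. The expected weighted loss of $g^*$, minus that of the starting function, is

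$$\mathrm E\,\phi_h(\varepsilon-\Delta)\{\varepsilon^2-(\varepsilon-\Delta)^2\}=2h^2\Delta W'(\Delta)+\Delta^2W(\Delta).$$

If this is positive, the algorithm does not move, with probability tending to one. For $N(0,\sigma^2)$ errors it is positive exactly when $h<\sigma$. If it is nonpositive for all $\Delta>0$, then $W(\Delta)\le W(0)e^{-\Delta^2/(4h^2)}$, which forces Gaussian tails. Thus for Student errors, every bandwidth fails on some model.

### 2.2. Asymptotic properties

Define

$$\kappa(h)=\sup_x\ \sup_{0\le\Delta\le2B}\mathrm E\Big[\frac{\varepsilon^2}{h^2+(|\varepsilon|-\Delta)^2}\,\Big|\,x\Big],\qquad L=2+2\log(1+2B/h). \tag{2.2}$$

If $\mathrm E(\varepsilon^2|x)\le\sigma^2$, then $\kappa(h)\le\sigma^2/h^2$. If the conditional density satisfies $f(u|x)\le A/u^2$, then $\kappa(h)\le2\pi A/h$. Neither bound involves $B$.

**Theorem 1 (Global convergence).** *Assume (C1)-(C3), and let $h\ge1$ satisfy $\kappa(h)\le1/10$. Run Algorithm 1 of Section 3 for $T=\lceil8L\log n\rceil\le n$ steps, with one call per step. For every starting value, its output $\hat g\in\mathcal G$ satisfies*

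$$\mathrm ER(\hat g)\le Ch^2L^4\,\frac{d\log n}{n}, \tag{2.3}$$

*where $C$ is an absolute constant.*

**Corollary 1 (Variable selection).** *In Theorem 1 let $h$ be fixed, and let $\Theta\subset\mathbb R^p$ consist of vectors with at most $s$ nonzero entries. Suppose that $B$, the radius of $\Theta$, and the Lipschitz constant of $\beta\mapsto g(x;\beta)$, uniformly in $x$, are bounded by a fixed power of $n$. Suppose also that $R(g(\cdot;\beta))\ge c\min\{1,\|\beta-\beta^*\|^2\}$ on $\Theta$ for a fixed $c>0$, and that*

$$\delta_n^2=s\log(pn)(\log n)^5/n\to0.$$

*Then $\|\hat\beta-\beta^*\|=O_p(\delta_n)$. If $\lambda_n/\delta_n\to\infty$ and every nonzero $|\beta_j^*|$ exceeds $2\lambda_n$, then $\{j:|\hat\beta_j|>\lambda_n\}$ is the true set of variables with probability tending to one.*

**Remark 2.** These statements concern the output of the algorithm itself. The proof uses only that each M-step fits its weighted batch at least as well as $g^*$ does. With $s=p$, the dimension condition is $p(\log n)^6/n\to0$.

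For heavier tails, a second algorithm pays a power of $B$.

**Theorem 2.** *Assume (C1)-(C3), and suppose that $f(u|x)\le A|u|^{-1-\alpha}$ with $0<\alpha<1$. There are $h$ and $C$, depending only on $A$ and $\alpha$, such that Algorithm 2 makes at most $CB^{(1-\alpha)/2}(\log n)^2$ calls and returns a function $\hat g$, not necessarily in $\mathcal G$, with*

$$\mathrm ER(\hat g)\le CB^{(1-\alpha)/2}\,\frac{d\,(\log B)(\log n)^2}{n}. \tag{2.4}$$

The next theorem shows that such a payment is necessary. It holds even if the algorithm knows the laws of $x$ and $\varepsilon$, and it uses no complexity-theoretic assumption.

**Theorem 3 (Lower bound).** *Let $\varepsilon$ be independent of $x$, with a bounded symmetric unimodal density $f$. There are $c,C>0$, depending only on $f$, with the following property. Let $B,k,n$ be positive integers with $B^2f(B)\ge C$. Every least squares algorithm making at most $c\exp\{ck\sqrt{f(B)}/B\}$ calls has*

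$$\mathrm ER(\hat g)\ge c\min\Big\{1,\ B\sqrt{f(B)}\;\frac kn\Big\} \tag{2.5}$$

*for some design and some model bounded by $B$, with $\Theta=\{0,1\}^p$ and $p\le Ck\log(kB)$.*

**Corollary 2 (The Cauchy threshold).** *Let $\varepsilon$ be as in Theorem 3, and fix $K\ge1$. Consider least squares algorithms making polynomially many calls in $n$, and their worst risk over all designs and all models satisfying (C1)-(C2).*

*(a) Risk $dn^{-1+o(1)}$ is attainable, uniformly in $d$ and in $B\le n^K$, if and only if*

$$f(u)\le u^{-2+o(1)}\qquad\text{as }u\to\infty. \tag{2.6}$$

*(b) Let $f$ be the Student density with $\alpha\in(0,1)$ degrees of freedom. If $B\le\sqrt d$ and $d\le n\le d^K$, the best attainable risk is $\min\{1,B^{(1-\alpha)/2}d/n\}$, up to powers of $\log n$.*

Without unimodality the gap is larger than every polynomial.

**Theorem 4 (Gross errors).** *Fix an integer $K\ge1$. Let $k$ be a sufficiently large eighth power, and let $n=k^K$. There is an error law $0.99N(0,1)+0.01H$, independent of $x$ and with $H$ symmetric, for which the following holds. Every least squares algorithm making at most $e^{\sqrt k/2}/16$ calls has $\mathrm ER(\hat g)\ge1/11$ for some design and some model bounded by $n^2$, with $\Theta=\{0,1\}^p$ and $p\le C_Kk\log k$.*

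By Proposition 1, the global modal estimator has risk $O(k^{1-K}\log k)$ on the same problems.

**Remark 3.** The threshold has a simple explanation. Suppose that the current fit is wrong by a large amount $\Delta$ at some point. With probability about $f(\Delta)$, the noise cancels this error. The point then looks well fitted and receives full weight, and least squares charges the true function $\Delta^2$ for it. The expected charge is $\Delta^2f(\Delta)$, which is bounded exactly for Cauchy or lighter tails.

## 3. Two modified modal expectation-maximisation algorithms

Both algorithms split the sample into $T$ disjoint batches $I_1,\dots,I_T$ of size $m=\lfloor n/T\rfloor$. Balakrishnan, Wainwright and Yu (2017) used this device in their local analysis of EM.

**Algorithm 1.** Start from any $\beta^{(0)}\in\Theta$. For $j=1,\dots,T$, perform the following steps, and then return $\hat\beta=\beta^{(T)}$.

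*E-step:* For $i\in I_j$, set $w_i=[h^2+\{y_i-g(x_i;\beta^{(j-1)})\}^2]^{-1}$.

*M-step:* Let $\beta^{(j)}$ minimise $\sum_{i\in I_j}w_i\{y_i-g(x_i;\beta)\}^2$.

These are the classical EM weights for a Student likelihood (Lange, Little and Taylor 1989). The guarantee in Theorem 1 is what is new.

For the second algorithm, let $\theta=(1-\alpha)/2$, and let $[u]_t$ denote $u$ clipped to $[-t,t]$. Let $\mathcal B=\{h,2h,\dots,\bar b\}$, where $\bar b$ is the first number of the form $2^jh$, $j\ge0$, that is at least $2B$. For $b\in\mathcal B$, put

$$\eta_b=\tfrac12(b/\bar b)^\theta,\qquad N_b=\lceil\eta_b^{-1}\log n\rceil.$$

**Algorithm 2.** Take $T=\lceil\log_2n\rceil$ and start from the function $a=0$. On each batch, perform the following steps. Return the final $a$.

*E-step:* Compute $r_i=y_i-a(x_i)$. For each $b\in\mathcal B$, set $\omega_{ib}=1\{|r_i|\le2b\}$.

*M-step:* For each $b$, start from $\psi_b=0$ and repeat the following $N_b$ times. Choose $g\in\mathcal G$ to minimise

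$$\sum_i\omega_{ib}\big\{r_i-(1-\eta_b)\psi_b(x_i)-\eta_b(g-a)(x_i)\big\}^2, \tag{3.1}$$

and replace $\psi_b$ by $[(1-\eta_b)\psi_b+\eta_b(g-a)]_{2b}$.

*Update:* Let $b(x)$ be the largest $b$ with $|\psi_b(x)|\ge b/4$, or $h$ if there is none. Replace $a(x)$ by $[a(x)+\psi_{b(x)}(x)]_B$.

Problem (3.1) is one least squares call with modified responses. The inner loop is the relaxed greedy method of Jones (1992) and Lee, Bartlett and Williamson (1996), with clipping added. The choice of $b(x)$ is in the spirit of Lepski (1991).

## 4. Examples

Lv et al. (2014) simulate the model $g(x;\beta)=\frac12+\exp(x^T\beta)$. Consider its bounded-design version, with $\|x\|_\infty\le1$, $\|\beta\|_1\le M$ for some $M\ge1$, and at most $s$ nonzero coefficients. The range $B$ is of order $e^M$, but $L=O(M)$ and $d=O(s\{M+\log(pn)\})$. The bound (2.3) is therefore polynomial in $M$. It covers all three of their error laws: the normal, the normal mixture and $t(3)$.

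Table 1 summarises the worst-case risks.

**Table 1.** Risk up to logarithmic factors, with $d\le n$ and $n$ polynomial in $d$.

| Error distribution | Global modal estimator | Best algorithm with polynomially many calls |
|---|---|---|
| Normal, or $t(\alpha)$ with $\alpha\ge1$ | $d/n$ | $d/n$ |
| $t(\alpha)$ with $\alpha<1$, and $B\le\sqrt d$ | $d/n$ | $\min\{1,B^{(1-\alpha)/2}d/n\}$ |
| $0.99N(0,1)+0.01H$, worst symmetric $H$, in the setting of Theorem 4 | $d/n$ | $1$ |

## 5. Conclusions

Under symmetric errors with finite variance or Cauchy-dominated tails, a polylogarithmic number of least squares fits gives a nearly minimax robust estimator in every model of polynomial range. Among bounded symmetric unimodal densities, (2.6) is the exact condition for a black-box reduction that loses only a factor $n^{o(1)}$.

The upper bounds assume a least squares solver, carry logarithmic factors and do not give a limit distribution. The lower bounds use artificial models, so they do not exclude methods that exploit the structure of a particular model. The exact rate for Student errors with $\alpha<1$ and $B$ much larger than $\sqrt d$ remains open.

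## Appendix: Proofs

We take $n\ge3$, and we assume that the optimisers exist and are chosen measurably. The conditions are as follows.

(C1) $g^*\in\mathcal G$, and $\sup_x|g(x)|\le B$ for all $g\in\mathcal G$, where $B\ge2$.

(C2) $\mathcal G$ contains a $1/n$-net in the supremum norm with at most $e^d$ elements, where $d\ge1$.

(C3) Given $x$, the law of $\varepsilon$ is symmetric about zero.

Constants $c,C$ may change from line to line. We write $P_m$ for the average over a batch of size $m$.

**Lemma A.1.** *Let $U_l$ be at most $e^D$ functions of one observation, and let $\lambda>0$. If $\log\mathrm Ee^{-\lambda U_l}\le-\lambda c_l$ for every $l$, then*

$$\mathrm E\max_l(c_l-P_mU_l)\le D/(\lambda m).$$

*If $|U_l|\le K$ and $\mathrm EU_l^2\le K\,\mathrm EU_l$, the hypothesis holds with $\lambda=1/(2K)$ and $c_l=\mathrm EU_l/2$.*

**Proof.** Each variable $\exp\{\lambda m(c_l-P_mU_l)\}$ has mean at most one. Sum over $l$ and apply Jensen's inequality. The second assertion follows from $e^{-z}\le1-z+z^2$ for $|z|\le1$. □

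**Proof of Proposition 1.** Let $W(\Delta)=\mathrm E\phi(\varepsilon-\Delta)$. We first show that $W(0)-W(\Delta)\ge c\min(1,\Delta^2)$.

A symmetric unimodal density is a mixture of uniform densities on intervals $[-t,t]$. For each of these, $W$ decreases strictly in $|\Delta|$ and $W''(0)=\phi'(t)/t<0$. Both properties pass to the mixture, and the claim follows. For the contaminated law, the normal component contributes at least $0.99\cdot0.27\,\phi(0)\min(1,\Delta^2/2)$. By symmetry and $|\phi''|\le\phi(0)$, the other component contributes at least $-0.01\,\phi(0)\min(1,\Delta^2/2)$.

Thus $U_g=\phi(\varepsilon)-\phi(y-g(x))$ satisfies $|U_g|\le1$ and $\mathrm EU_g^2\le R(g)\le C\,\mathrm EU_g$. Apply Lemma A.1 on the net, which changes $U_g$ by at most $1/n$, and use $P_nU_{\hat g}\le0$. This gives the upper bound.

For the lower bound, give mass $1/n$ to each of $\lfloor d\rfloor$ points, and let $g^*$ have independent random signs there. Each point is unobserved with probability at least $1/4$. Its expected loss is then at least $1/2$. □

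The following inequality controls both the progress of the M-step and its sampling error.

**Lemma A.2.** *Under (C3), for $|\Delta|\le2B$,*

$$\mathrm E\Big[\frac{h^2+\varepsilon^2}{h^2+(\varepsilon-\Delta)^2}\,\Big|\,x\Big]\le1-\{1-5\kappa(h)\}\frac{\Delta^2}{h^2+\Delta^2}.$$

**Proof.** Rescale so that $h=1$. The average of the integrand at $\varepsilon$ and $-\varepsilon$ is

$$1-\frac{\Delta^2}{1+\Delta^2}\Big[1-\frac{\varepsilon^2(5+\Delta^2+\varepsilon^2)}{\{1+(\varepsilon-\Delta)^2\}\{1+(\varepsilon+\Delta)^2\}}\Big].$$

Now use $5+\Delta^2+\varepsilon^2\le5\{1+(|\varepsilon|+|\Delta|)^2\}$ and (2.2). □

**Proof of Theorem 1.** For $g\in\mathcal G$, write $\Delta=g(x)-g^*(x)$ and

$$X_g=\log\frac{h^2+(y-g(x))^2}{h^2+\varepsilon^2},\qquad\Phi(g)=\mathrm EX_g,\qquad R_h(g)=\mathrm E\frac{\Delta^2}{h^2+\Delta^2}.$$

Lemma A.2 gives

$$\mathrm Ee^{-X_g}\le1-R_h(g)/2. \tag{A.1}$$

This is a form of the central condition of van Erven et al. (2015).

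We have $|X_g|\le2\log(1+|\Delta|/h)\le L-2$. The second derivative of $\log(h^2+u^2)$ is at most $2/h^2$, so symmetry gives $\mathrm E(X_g|x)\le\Delta^2/h^2$. Use the first bound when $|\Delta|>h$ and the second otherwise. Together with (A.1) and $e^{-z}\ge1-z$, this yields

$$R_h(g)/2\le\Phi(g)\le2LR_h(g). \tag{A.2}$$

*Progress of one step.* Condition on the earlier batches. Let $g$ be the current function and $g'$ the next. By $\log z\le z-1$ and the definition of the M-step,

$$P_m(X_{g'}-X_g)\le P_m\frac{h^2+(y-g'(x))^2}{h^2+(y-g(x))^2}-1\le P_me^{-X_g}-1.$$

The batch is independent of $g$. Hence (A.1) and (A.2) give

$$\mathrm EP_mX_{g'}\le(1-2\eta)\Phi(g),\qquad\eta=1/(8L). \tag{A.3}$$

*Sampling error.* We use a comparison of the kind in Wong and Shen (1995). Let $\chi(z)=e^{-z}-1+z$. For $0<\lambda\le1$ and $z\le L-2$,

$$\chi(\lambda z)\le\lambda^2(L/2)\chi(z).$$

For $z\le0$ this follows from the power series. For $z>0$ it follows from $z^2/(2+z)\le\chi(z)\le z^2/2$. By (A.1), $\mathrm E\chi(X_g)\le\Phi(g)$. Taking $\lambda=1/(4L^2)$, we obtain $\log\mathrm Ee^{-\lambda X_g}\le-\lambda(1-\eta)\Phi(g)$.

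Since $X_g$ is $1$-Lipschitz in $g(x)$, Lemma A.1 and (C2) give

$$\mathrm E\sup_{g\in\mathcal G}\{(1-\eta)\Phi(g)-P_mX_g\}\le4L^2d/m+2/n. \tag{A.4}$$

*Conclusion.* Let $\Phi_j$ be the expectation of $\Phi$ at the $j$th iterate. By (A.3) and (A.4),

$$\Phi_{j+1}\le(1-\eta)\Phi_j+5L^2d/m.$$

Since $\Phi_0\le L$, we get $\Phi_T\le L/n+40L^3d/m$. Finally, $R\le2h^2R_h\le4h^2\Phi$ and $m\ge n/(2T)$. □

**Proof of Corollary 1.** Covering each coordinate subspace of dimension $s$ gives $d\le Cs\log(pn)$. Also $L=O(\log n)$. Thus $\mathrm ER(\hat g)=O(\delta_n^2)$, and Markov's inequality gives the rate. Selection is correct whenever $\|\hat\beta-\beta^*\|<\lambda_n$. □

**Proof of Theorem 2.** Until $h$ is fixed at the end, constants depend only on $A$ and $\alpha$. Take $h\ge1$ so large that $\mathrm P(|\varepsilon|\le h\,|\,x)\ge1/2$. Put

$$\ell(u)=\min\{(u/h)^2,|u/h|^\theta\}.$$

Condition on the earlier batches, and write $\Delta=g^*-a$. Then $|\Delta|\le2B\le\bar b$, and the residual is $r=\Delta+\varepsilon$. Expectations below are over the current batch and an independent observation.

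*Step 1: the inner loop.* Fix $b$. Write $\eta=\eta_b$, $\omega=1\{|r|\le2b\}$, $\bar\Delta=[\Delta]_{2b}$ and $Q(\psi)=P_m\omega(r-\psi)^2$. Let $\psi'$ be the iterate after $\psi$. The function $g^*$ is a candidate in (3.1), and clipping cannot increase $Q$. Therefore

$$Q(\psi')\le Q(\psi)-2\eta P_m\omega(r-\psi)(\Delta-\psi)+\eta^2P_m\omega(\Delta-\psi)^2.$$

Split $\Delta-\psi=(\bar\Delta-\psi)+(\Delta-\bar\Delta)$, and note that

$$-2P_m\omega(r-\psi)(\bar\Delta-\psi)=Q(\bar\Delta)-Q(\psi)-P_m\omega(\bar\Delta-\psi)^2.$$

Since $\omega|r-\psi|\le4b$ and $2\eta^2\le\eta$, it follows that

$$Q(\psi')-Q(\bar\Delta)\le(1-\eta)\{Q(\psi)-Q(\bar\Delta)\}+\eta V,$$

where $V=8bP_m\omega|\Delta-\bar\Delta|+2\eta P_m\omega(\Delta-\bar\Delta)^2$. After $N_b$ iterations,

$$Q(\psi_b)\le Q(\bar\Delta)+4b^2/n+V. \tag{A.5}$$

*Step 2: sampling error.* Let $\mu(x)=\mathrm E(r\,|\,\omega=1,x)$, with $\mu(x)=0$ if $\mathrm P(\omega=1|x)=0$. For $|\psi|\le2b$, the variable

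$$U_\psi=\omega\{(r-\psi)^2-(r-\mu)^2\}/b^2$$

has mean $\mathrm E\omega(\psi-\mu)^2/b^2$. It satisfies the second hypothesis of Lemma A.1 with $K=64$.

The function $\psi_b$ is determined by $N_b$ members of $\mathcal G$. Replacing them by net points changes $\psi_b$ by at most $1/n$. Lemma A.1 with $D=N_bd$, together with (A.5), therefore gives

$$\mathrm E\omega(\psi_b-\bar\Delta)^2\le C\big\{\mathrm E\omega(\mu-\bar\Delta)^2+\mathrm EV+b^2N_bd/m\big\}. \tag{A.6}$$

*Step 3: the noise terms.* We bound the first two terms conditionally on $x$.

If $|\Delta|\le b$, then $\mathrm P(\omega=1|x)\ge1/2$. By symmetry, only an interval of length $2|\Delta|$, contained in $\{b\le|\varepsilon|\le3b\}$, contributes to $\mathrm E(\varepsilon\omega|x)$. Thus $|\mu-\Delta|\le4Ab^{-\alpha}|\Delta|$.

If $|\Delta|>b$, Jensen's inequality gives

$$\mathrm E\{\omega(\mu-\bar\Delta)^2|x\}\le\mathrm E\{\omega(r-\bar\Delta)^2|x\}\le\mathrm E\{\min(\varepsilon^2,16b^2)|x\}\le Cb^{2-\alpha}.$$

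If $u=|\Delta|-2b>0$, then $\mathrm P(\omega=1|x)\le C\min(u^{-\alpha},bu^{-1-\alpha})$. Hence

$$u\,\mathrm P(\omega=1|x)\le Cb^{1-\alpha},\qquad u^2\,\mathrm P(\omega=1|x)\le Cb|\Delta|^{2\theta}.$$

Put $e_b=b^{-1}|\psi_b-\Delta|\,1\{|\Delta|\le b\}$. Substitution in (A.6) yields

$$\mathrm Ee_b^2\le C\Big[b^{-\alpha}\mathrm E\min\Big(1,\frac{\Delta^2}{b^2}\Big)+\frac{\eta_b}b\,\mathrm E|\Delta|^{2\theta}1\{|\Delta|>h\}+\frac{N_bd}m\Big].$$

Multiply by $(b/h)^\theta$ and sum over $b$. For the first term, geometric summation gives $\sum_b(b/h)^\theta\min(1,\Delta^2/b^2)\le C\ell(\Delta)$. For the second, use $|\Delta|\le\bar b$ and $\sum_bb^{2\theta-1}\le Ch^{-\alpha}$. For the third, use $(b/h)^\theta N_b\le CB^\theta\log n$. We obtain

$$\sum_b(b/h)^\theta\mathrm Ee_b^2\le Ch^{-\alpha}\mathrm E\ell(\Delta)+CB^\theta d(\log B)(\log n)/m. \tag{A.7}$$

*Step 4: combining the scales.* We claim that at every $x$,

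$$\ell(\psi_{b(x)}-\Delta)\le\tfrac14\ell(\Delta)+C\sum_b(b/h)^\theta e_b^2. \tag{A.8}$$

Write $\hat b=b(x)$, and let $b^*$ be the smallest scale that is at least $|\Delta|$. Define $\zeta<1/8$ by $(8\zeta)^\theta=1/4$. There are four cases.

- Suppose $\hat b<b^*$. Then $|\Delta|>b^*/2$ and $|\psi_{b^*}|<b^*/4$, so $e_{b^*}>1/4$. Also $|\psi_{\hat b}-\Delta|\le2b^*$. The term $b=b^*$ gives (A.8).
- Suppose $\hat b=b^*=h$. Then the left side is at most $e_h^2$.
- Suppose $\hat b\ge b^*$ and $e_{\hat b}\ge\zeta$. Since $|\psi_{\hat b}-\Delta|\le3\hat b$, the term $b=\hat b$ gives (A.8).
- Suppose $\hat b\ge b^*$, $\hat b>h$ and $e_{\hat b}<\zeta$. Then $|\psi_{\hat b}|\ge\hat b/4$, so $|\Delta|\ge\hat b/8$ and $|\psi_{\hat b}-\Delta|\le8\zeta|\Delta|$. Now use $\ell(tu)\le t^\theta\ell(u)$ for $0\le t\le1$.

Clipping to $[-B,B]$ cannot increase the error. By (A.7) and (A.8), one round therefore turns $\mathrm E\ell(\Delta)$ into at most

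$$(\tfrac14+Ch^{-\alpha})\,\mathrm E\ell(\Delta)+CB^\theta d(\log B)(\log n)/m.$$

Fix $h$ so that the first factor is at most $1/2$. The initial value is at most $B^\theta$, and $\min(1,u^2)\le h^2\ell(u)$. Iterating $T$ times proves (2.4). The number of calls is $T\sum_bN_b\le CB^\theta(\log n)^2$. □

For the lower bounds, we hide $g^*$ among sparse functions. Let $B$ be an integer and $N\ge k$. Let $x=0$ with probability $1-\pi$, and otherwise let $x$ be uniform on $\{1,\dots,N\}$. All functions vanish at $0$.

The set $\mathcal D$ of *decoys* consists of all functions with integer values in $[-B,B]$ and at most $k$ nonzero values. Thus $2^k\le|\mathcal D|\le\{N(2B+1)\}^k$. The values $g^*(1),\dots,g^*(N)$ are drawn independently from a symmetric law on the nonzero integers in $[-B,B]$. Put

$$S(z)=\min(1,4z-z^2).$$

Note that $S(z)\le-z^2/2$ for $z\ge8$.

**Lemma A.3.** *For each least squares call, either no possible $g^*$ fits strictly better than every decoy, or there are functions $Z_x$ and numbers $r_x\in[1,B]$, determined by the call, with the following properties. The function $g^*$ fits strictly better than every decoy only if $\sum_xZ_x(g^*(x))>k$. Moreover, for all integers $|v|\le B$,*

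$$Z_x(v)\le S(|v|/r_x),\qquad Z_x(v)+Z_x(-v)\le0.$$

**Proof.** After merging repeated points, the call maximises $\sum_x\Gamma_x(g(x))$, where $\Gamma_x(v)=w_xv(2t_x-v)$ and $w_x\ge0$. Let $\Gamma_x^*\ge0$ be the maximum of $\Gamma_x$ over the integers in $[-B,B]$. Let $\tau$ be the $k$th largest of these maxima. The best decoy attains

$$k\tau+\sum_x(\Gamma_x^*-\tau)_+.$$

If $\tau=0$, then $g^*$ cannot do better. Otherwise rescale the weights so that $\tau=1$, and put $Z_x=\Gamma_x-(\Gamma_x^*-1)_+$. The first property, the inequality $Z_x(v)+Z_x(-v)\le0$, and the bound $Z_x\le\min(1,\Gamma_x)$ are immediate. Also, for $\gamma\ge0$,

$$\Gamma_x(v)\le\gamma\Gamma_x^*\quad\text{implies}\quad Z_x(v)\le\gamma. \tag{A.9}$$

Drop the index $x$, and assume $t\ge0$ by symmetry. Set $r=\min\{B,\max(1,t,w^{-1/2})\}$ and $z=|v|/r$. It remains to show that $Z(v)\le4z-z^2$ for $v\ne0$.

If $t>B$, then $\Gamma^*\ge wBt$, so $\Gamma(v)\le2z\Gamma^*$. If $t\le B\le w^{-1/2}$, then $\Gamma(v)\le2z$. In both cases $Z(v)\le2z$ and $z\le1$, which suffices. If $r=w^{-1/2}\ge t$, then $\Gamma(v)\le2z-z^2$.

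In the remaining case, $r=\max(1,t)$ and $w\ge r^{-2}$. For $z\ge2$ we have $\Gamma(v)\le wr^2(2z-z^2)\le2z-z^2$. For $1/2\le z\le2$ we have $Z(v)\le1\le4z-z^2$. For $z<1/2$ we have $r=t>2$, and the integer nearest to $t$ gives $\Gamma^*\ge w(t^2-1/4)$. Hence $\Gamma(v)\le3z\Gamma^*$, and (A.9) gives $Z(v)\le3z\le4z-z^2$. □

**Lemma A.4.** *Let $0<\lambda\le1$. Suppose that, with probability at least $3/4$, the sample leaves at least half of $\{1,\dots,N\}$ unobserved and is such that the functions in Lemma A.3 satisfy, for every call,*

$$\sum_{x=1}^N\log\mathrm E\big[e^{\lambda Z_x(g^*(x))}\,\big|\,\text{sample}\big]\le\lambda k/2. \tag{A.10}$$

*Then every algorithm making at most $e^{\lambda k/2}/16$ calls has $\mathrm ER(\hat g)\ge\pi/11$ on some model with $\Theta=\{0,1\}^p$ and $p=\lceil\log_2|\mathcal D|\rceil$.*

**Proof.** List the decoys in a table indexed by $\Theta$, with repetitions if necessary. Form the model by writing $g^*$ over one independent, uniformly chosen entry $\beta^*$.

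Consider also a *reference run* of the algorithm. It uses the same sample and random seed, but the original table, and it is stopped if it exceeds the permitted number of calls. Its solver returns the first minimising label. The real solver returns the same label whenever that label is not $\beta^*$ and remains a minimiser.

Condition on the seed and on a sample in the stated event. All reference calls are now fixed, and the values $g^*(x)$ are still independent. The two runs can separate only if a call submits or returns the label $\beta^*$, or if $g^*$ fits strictly better than every decoy. By Lemma A.3, (A.10) and Markov's inequality, this has probability at most

$$2^{-p}+e^{-\lambda k/2}\le2e^{-\lambda k/2}$$

for each call. Thus the runs agree with probability at least $7/8$.

At an unobserved point, the sign of $g^*(x)$ is uniform and $|g^*(x)|\ge1$. The reference output therefore has expected loss at least $\pi/4$ on the unobserved points, and this loss never exceeds $\pi$. The real output has conditional expected loss at least $\pi/4-\pi/8$. Its risk, averaged over the models, is at least $3\pi/32>\pi/11$. □

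**Proof of Theorem 3.** Take $f$ nonincreasing on $[0,\infty)$, and set

$$q=\frac{f(B)}{f(0)},\quad\Lambda=2^{-11}B\sqrt q,\quad\rho=\frac1{256\Lambda},\quad\lambda=\frac{\rho q}8=\frac{\sqrt q}B,$$

$$N=\lceil64k\Lambda^2\rceil,\qquad\pi=\min(1,k\Lambda/n).$$

Unimodality gives $f(B)\le1/(2B)$, so $q=O(B^{-1})$ and $\Lambda=O(B^{1/2})$. By taking $C$ large, we may assume that $\Lambda\ge1$ and that $B$ is large. Let $|g^*(x)|$ equal $B$ with probability $\rho$, and $1$ otherwise. Let $s_x$ be the posterior probability that $|g^*(x)|=B$.

*The posterior.* At an unobserved point, $s_x=\rho$. Consider a point observed once, with response $y\ge0$. Its posterior odds are at least $\rho f(y-B)/\{2f(y-1)\}$. The ratio $f(y-B)/f(y-1)$ is at least $1$ if $y\ge(B+1)/2$, and at least $q$ otherwise. Negative responses are handled by symmetry. Hence $s_x\ge\rho q/4=2\lambda$ at every point observed at most once.

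*The sample.* Among $\{1,\dots,N\}$, the expected number of observed points is at most $k\Lambda$. The expected number of repeated points is at most $(k\Lambda)^2/(2N)\le k/128$. The expected sum of $s_x$ over points observed once is at most $\rho k\Lambda=k/256$. By Markov's inequality, with probability at least $13/16$ these three quantities are at most $16k\Lambda$, $k/8$ and $k/16$. At least three quarters of the points are then unobserved.

We verify (A.10) on this event. Write $E_x$ for its summand. Since $Z_x\le1$, the repeated points contribute at most $\lambda k/8$. We divide the other points into two groups.

*Points with $r_x\le B/8$.* Here $S(1/r_x)\le\min(1,4/r_x)$ and $S(B/r_x)\le-B^2/(2r_x^2)$. With $z=\lambda B^2/(2r_x^2)$,

$$E_x\le\lambda\min(1,4/r_x)-s_x(1-e^{-z}).$$

If $z\ge1$, this is at most $\lambda-s_x/2\le0$. If $z<1$, it is at most

$$\frac{4\lambda}{r_x}-\frac{s_x\lambda B^2}{4r_x^2}\le\frac{16\lambda}{s_xB^2}.$$

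The points observed once therefore contribute at most

$$16k\Lambda\cdot\frac{64\lambda}{\rho qB^2}=\frac{\lambda k}{16}.$$

The unobserved points contribute at most $16\lambda N/(\rho B^2)=O(\lambda k\Lambda^3/B^2)=O(\lambda kB^{-1/2})$.

*Points with $r_x>B/8$.* Here $Z_x(\pm1)\le32/B$ and $Z_x(\pm B)\le1$. At a point observed once, $E_x\le32\lambda/B+2\lambda s_x$. These points contribute at most $\lambda k/8+O(\lambda kB^{-1/2})$.

At an unobserved point the sign of $g^*(x)$ is uniform. Since $Z_x(v)+Z_x(-v)\le0$,

$$e^{E_x}\le(1-\rho)\cosh(32\lambda/B)+\rho\cosh\lambda\le1+\lambda^2(\rho+1024/B^2).$$

These points contribute $O(\lambda^2k\Lambda)=O(\lambda kq)=O(\lambda k/B)$.

The total is at most $\lambda k\{5/16+O(B^{-1/2})\}\le\lambda k/2$. Finally $N\le CkB$, so $p\le Ck\log(kB)$. Lemma A.4 completes the proof. □

**Proof of Corollary 2.** (a) Assume (2.6). Then $A_n=\sup_{0\le u\le4n^K}u^2f(u)=n^{o(1)}$. Splitting the expectation in (2.2) at $|\varepsilon|=4n^K$ gives

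$$\kappa(h)\le2\pi A_n/h+4\,\mathrm P(|\varepsilon|>4n^K),$$

where $\pi$ is now the usual constant. For large $n$, Theorem 1 applies with $h=\max(1,100A_n)$.

Conversely, suppose that (2.6) fails. Since $f$ is monotone, there are $\delta>0$ and infinitely many integers $B$ with $B^2f(B)\ge B^{2\delta}$. Take $k=B^3$ and $n=\lceil kB\sqrt{f(B)}\rceil$, so that $B\le n\le B^4$. By Theorem 3, algorithms with at most $ce^{cB}$ calls have risk at least $c$. For the same models, $d/n\le CB^{-\delta}\log B\le n^{-\delta/5}$ when $B$ is large.

(b) Theorem 2 gives the upper bound. For $B$ below a fixed constant, Proposition 1 gives the lower bound. For larger $B$, apply Theorem 3 with $\lfloor B\rfloor$ and $k=\lfloor cd/\log d\rfloor$. Since $f(B)\asymp B^{-1-\alpha}$ and $B\le\sqrt d$, it covers algorithms with up to $c\exp\{cd^{(1-\alpha)/4}/\log d\}$ calls. This exceeds every polynomial in $n$. □

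**Proof of Theorem 4.** Write $k=M^8$. Set $J=8K+2$, $B=M^J\le n^2$, $N=2n$, $\pi=1$ and $\lambda=M^{-4}$. Let $\mathrm P(|g^*(x)|=M^j)$ be proportional to $M^{-j}$ for $0\le j\le J$. These probabilities lie between $M^{-j}/2$ and $M^{-j}$.

Let $\varepsilon=\sum_{j=0}^JM^j\xi_j$, where the $\xi_j$ are independent integers with $\mathrm P(\xi_j=z)\propto\gamma^{|z|}$ and $\gamma=1/\{200(J+1)\}$. Then $\mathrm P(\varepsilon\ne0)\le0.01$. Adding independent standard normal noise gives a law of the stated form. An algorithm can add this noise itself, so it suffices to prove the bound for the discrete law.

A shift by $\pm M^j$ changes the probability mass function of $\varepsilon$ by a factor in $[\gamma,1/\gamma]$. With probability tending to one, no point is observed more than $\nu=\lceil2\log n/\log\log n\rceil$ times. On this event, all posterior probabilities for $g^*(x)$ are within a factor $F=\gamma^{-2\nu}=M^{o(1)}$ of the prior probabilities.

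Fix a point, and let $M^i\le r_x<M^{i+1}$. Write $S=S(|g^*(x)|/r_x)$, and take expectations given the sample. Then

$$\mathrm ES_+\le4\,\mathrm E|g^*(x)|/r_x\le4F(J+1)M^{-i}.$$

Suppose first that $i\le J-3$. The event $|g^*(x)|=M^{i+3}$ has probability at least $M^{-i-3}/(2F)$, and on it $\lambda S\le-1/2$. Since $e^{\lambda S}\le1+2\lambda S_+$ always holds,

$$\mathrm Ee^{\lambda S}\le1+8F(J+1)M^{-i-4}-\frac{1-e^{-1/2}}{2F}M^{-i-3}\le1$$

for large $M$.

If instead $i\ge J-2$, then $M^i\ge n$, and $\log\mathrm Ee^{\lambda S}\le8\lambda F(J+1)/n$.

The sum in (A.10) is therefore at most $16\lambda F(J+1)\le\lambda k/2$. Half of the points are always unobserved, $\lambda k=\sqrt k$, and $p\le C_Kk\log k$. Lemma A.4 applies. □
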